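# One-sided model-assisted inference for the conditional complier odds ratio in randomized experiments with non-compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized experiments with non-compliance and a binary outcome, complier effects on the additive and multiplicative scales can be estimated with misspecified working models. The covariate-conditional odds ratio lacks this protection because it is not collapsible. We show that the protection survives on one side. We construct a lower confidence limit for an average conditional complier odds ratio that has finite-sample coverage for independent units under randomization, exclusion and monotonicity alone. The working models, the covariates and the strength of the instrument are arbitrary.

Under further conditions, the same limit is asymptotically optimal among all valid limits. These require the assignment probability, complier probabilities and complier risks to be nondegenerate, the odds ratio to stay above one, and the working models to be consistent at any rate. They also require the complier risk under treatment to have Hölder smoothness $s>d/4$ in the $d$ covariates. No other function needs to be smooth, and the odds ratio may vary across units. We prove that the threshold $d/4$ is exact, and that no informative upper limit has the same validity. The main tool is a polynomial that can be estimated without bias and that bounds the nonlinear part of the estimating function from below in every population.

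## 1 Introduction

Randomization lets an analyst use covariates without trusting the model through which they are used (Lin, 2013; Guo and Basse, 2023; Cohen and Fogarty, 2024). This remains true when some units do not take their assigned treatment. Under the assumptions of Angrist et al. (1996), the complier average treatment effect (CATE) and its multiplicative version (MCATE) are ratios of intention-to-treat (ITT) effects. For a binary outcome, Ren (2021) gave model-assisted estimators of both, and Kakehi (2026) refined the adjustment for general ratios. Ren (2021) left the complier odds ratio open.

The marginal complier odds ratio is a smooth function of three ITT effects, so the delta method handles it. The difficulty lies with the odds ratio conditional on covariates, which is the quantity that logistic regression is meant to report. Conditional effects on the additive and multiplicative scales have robust estimating equations (Wang et al., 2021). Estimators of logistic structural mean models need an additional outcome model (Vansteelandt and Goetghebeur, 2003; Vansteelandt et al., 2011). Robins and Rotnitzky (2004) showed that, with many covariates, these models have no unbiased estimating function for a nonzero effect, even when the randomization probabilities are known. They proposed estimators that are protected under the null hypothesis of no effect.

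We ask what randomization can justify away from the null, and at what cost. Our first result is a lower confidence limit for an average conditional complier odds ratio. For independent units, it is valid at every sample size under exclusion and monotonicity alone.

Our second result shows when this guarantee is asymptotically free. Suppose that the population is nondegenerate, the odds ratio stays above one, and the complier risk under treatment has Hölder smoothness $s>d/4$. Then the associated estimator is asymptotically normal with arbitrary working models, for every configuration of covariates in $[0,1]^d$. With consistent working models, the limit attains the power envelope of all valid limits.

Our third result is a converse. When $s\le d/4$, no valid limit attains this envelope throughout the class, and ours still has the optimal rate exponent. Every valid upper limit is infinite with asymptotic probability at least the confidence level.

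Several earlier ideas are close to ours. Donoho (1988) studied functionals that admit only one-sided inference. Zhang and Janson (2020) and Ji et al. (2023) obtained one-sided guarantees by inserting a fitted model into a variational formula. In our problem that approach loses the mean squared prediction error, so it needs $s>d/2$.

Higher-order influence functions reach $s>d/4$ for related functionals (Robins et al., 2008; Liu et al., 2017), but their coverage relies on smoothness. The same threshold appears in variance estimation (Wang et al., 2008; Aronow and Lopatto, 2026; Dobriban et al., 2026). Liu et al. (2020) used the fact that a second-order estimator of an expected conditional variance has a bias of known sign when a Gram matrix is known. Here the Gram matrix is weighted by unknown complier probabilities, which may be irregular or zero. Our new step removes the prediction variance from the bias while keeping the sign of the bias in every population.

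Section 2 defines the estimand, and Section 3 describes the plug-in approach. Section 4 presents the new estimator and its properties. Section 5 gives two extensions, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Framework, notation, and assumptions

Consider $n$ units with fixed covariates $x_i\in[0,1]^d$. Let $D_i(z)$ and $Y_i(z)$ be the binary treatment received and the binary outcome under assignment $z=0,1$. An odds ratio at the unit level requires risks at the unit level. We therefore take the vectors $\{D_i(0),D_i(1),Y_i(0),Y_i(1)\}$ to be independent across $i$, each with its own arbitrary distribution. We call these distributions, together with the covariates, a *population*.

The assignments $Z_i$ are independent of the potential outcomes. They are either independent Bernoulli$(p)$ variables, or completely randomized with $n_1=pn$ treated units and $n_0=n-n_1$ controls. Here $0<p<1$ is known. We observe $Z_i$, $D_i(Z_i)$ and $Y_i(Z_i)$.

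**Condition 1.** Almost surely, for every $i$: (i) $Y_i(1)=Y_i(0)$ whenever $D_i(1)=D_i(0)$; (ii) $D_i(1)\ge D_i(0)$.

Let $\pi_i=\mathrm{pr}\{D_i(1)>D_i(0)\}$ and $\mu_i(z)=E\{Y_i(z)\mid D_i(1)>D_i(0)\}$, with $\mu_i(z)=0$ if $\pi_i=0$. As in Ren (2021), put $G_i(z)=Y_i(z)D_i(z)$ and $H_i(z)=Y_i(z)\{1-D_i(z)\}$. Write $\tau_{R,i}=E\{R_i(1)-R_i(0)\}$ for any potential outcome $R$. Under Condition 1 (Abadie, 2002),
$$
\tau_{D,i}=\pi_i,\qquad \tau_{G,i}=\pi_i\mu_i(1),\qquad \tau_{H,i}=-\pi_i\mu_i(0).
$$

Dividing the odds of $\mu_i(1)$ by $\psi>0$ gives the risk
$$
t_i(\psi)=\frac{\mu_i(1)}{\mu_i(1)+\psi\{1-\mu_i(1)\}}.
$$
Let $\theta_i(\psi)=\pi_i\{t_i(\psi)-\mu_i(0)\}$ and $\Theta(\psi)=\sum_{i=1}^n\theta_i(\psi)$. The function $\Theta$ is continuous and nonincreasing. Our estimand is the *average conditional complier odds ratio*
$$
\bar\psi=\inf\{\psi>0:\Theta(\psi)\le0\},\qquad \inf\emptyset=\infty .
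$$
It is the factor by which all complier odds under treatment must be divided to reproduce the compliers' mean risk under control. This is the moment equation of the logistic structural mean model, applied to compliers and used as a definition.

**Remark 1.** Suppose that all $\pi_i>0$ and all risks lie in $(0,1)$. Then $\bar\psi$ lies between the smallest and largest unit-level complier odds ratios, so it equals their common value if they have one. For a random sample conditioned on its covariates, $\pi_i$ and $\mu_i(z)$ are the usual conditional quantities at $x_i$. Fixed potential outcomes are also allowed. In that case $\theta_i(\psi)=Y_i(1)-Y_i(0)$, so $\bar\psi=\infty$ if the CATE is positive and $\bar\psi=0$ otherwise.

We write $\Phi$ for the standard normal distribution function and $q_\alpha$ for its upper $\alpha$ quantile, and we fix $0<\alpha<1/2$. For $s=j+s_0$ with $j$ a nonnegative integer and $0<s_0\le1$, the norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of $f$ up to order $j$ and the $s_0$-Hölder constants of its derivatives of order $j$.

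## 3 Plug-in estimator

We first split the sample. Let $n_*=\lceil n^{2/3}\rceil$.

- Under Bernoulli assignment, retain $n-n_*$ units at random.
- Under complete randomization, draw $N\sim\mathrm{Binomial}(n-n_*,p)$, and retain $N$ treated units and $n-n_*-N$ controls at random.

If this is impossible, or if $n\le2n_*$, the procedure *stops*, with estimate $1$ and lower limit $0$. Otherwise choose $n_*$ of the retained units at random as a pilot sample. The other retained units form the analysis set $\mathcal A$.

Use the pilot sample and any working models to obtain predictions $f_{R,i}(z)\in[0,1]$ of $R_i(z)$, for $R=D,G,H$. For $i\in\mathcal A$ define
$$
r_{R,i}=\frac{Z_i\{R_i(1)-f_{R,i}(1)\}}{p}-\frac{(1-Z_i)\{R_i(0)-f_{R,i}(0)\}}{1-p},
\qquad
\hat\tau_{R,i}=f_{R,i}(1)-f_{R,i}(0)+r_{R,i}.
$$
Both are bounded in absolute value by $\kappa=1/\min(p,1-p)$. Under Bernoulli assignment, $\hat\tau_{R,i}$ is unbiased for $\tau_{R,i}$.

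For $\psi\ge1$, put $\delta=\psi-1$ and
$$
a_i=\tau_{G,i}/\psi,\qquad \ell_i=\tau_{D,i}-\tau_{G,i}+a_i .
$$
Define $\hat a_i$ and $\hat\ell_i$ in the same way from the $\hat\tau_{R,i}$. We have $0\le a_i\le\ell_i\le1$, $a_i=\ell_it_i$ and $\pi_i=\ell_i+\delta a_i$. Hence
$$
\theta_i(\psi)=a_i+\tau_{H,i}+\delta\,\ell_it_i^2. \tag{1}
$$
The first two terms form the estimating function for the MCATE. The last term is $\delta a_i^2/\ell_i$ when $\ell_i>0$. It is convex, and it accounts for all the nonlinearity.

Given a prediction $\tilde t_i$ of $t_i$, consider the transformed potential outcomes
$$
A_i(z)=\psi^{-1}(1+\delta\tilde t_i)^2G_i(z)+H_i(z)-\delta\tilde t_i^{\,2}D_i(z). \tag{2}
$$
By (1), their ITT effect is $\theta_i(\psi)-\delta\ell_i(\tilde t_i-t_i)^2$. The plug-in estimating function is therefore never biased upwards. Its bias is negligible only if the mean squared prediction error is $o(n^{-1/2})$. The usual rate $n^{-2s/(2s+d)}$ meets this requirement only for $s>d/2$.

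**Remark 2.** Omitting covariates attenuates an odds ratio (Gail et al., 1984), but a misspecified logistic regression can exaggerate it without bound. Take full compliance and $p=1/2$, and fix $\beta,v>0$ and $M>1$. Let $u(y)$ and $e(y)$ be the average and the difference of $\mathrm{expit}(y+\beta/2)$ and $\mathrm{expit}(y-\beta/2)$. Let the covariate $X$, before rescaling, be symmetric on $\{\pm1,\pm M\}$, with
$$
\rho=\frac{\mathrm{pr}(|X|=M)}{\mathrm{pr}(|X|=1)}=\frac{u(v)-1/2}{M\{1-u(Mv)\}}.
$$
When $|X|=M$, set $Y(0)=Y(1)=I(X>0)$. When $|X|=1$, let the control and treated risks be $(1-e_0)/2$ and $(1+e_0)/2$, where $e_0=e(v)+\rho e(Mv)$. Since $e\le2(1-u)$, we have $e_0\le e(v)+1/M$, which is small for large $v$ and $M$.

Substitution shows that $(0,\beta,v)$ solves the population score equations for the logistic regression of $Y$ on $(1,Z-1/2,X)$. The fitted odds ratio thus tends to $\exp(\beta)$, while $\bar\psi=\{(1+e_0)/(1-e_0)\}^2$ is arbitrarily close to one.

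## 4 Model-assisted odds ratio estimator

### 4.1 A polynomial lower bound

A polynomial that is affine in each pair $(a_i,\ell_i)$ can be estimated without bias by substituting independent unbiased estimates. We seek such a polynomial that never exceeds $\sum_i\ell_it_i^2$, and that nearly equals it when $t_i$ is smooth, however irregular $\ell_i$ is.

Fix an integer block size $m\ge2$ and put $\varepsilon=m^{-4/5}$. The asymptotic results assume
$$
\log m/\log n\to0,\qquad m/(\log n)^{10}\to\infty. \tag{3}
$$
Let $b_i$ be the vector of the $k$ monomials in $x_i$ of degree at most $\lfloor d/4\rfloor$. For a set $S$ of units, define
$$
M_S=\sum_{i\in S}b_ib_i^{\mathrm T}+n^{-1}I,\qquad P_S=(b_i^{\mathrm T}M_S^{-1}b_j)_{i,j\in S}.
$$
The diagonal entries of $P_S$ are the *leverages* in $S$.

We partition $\mathcal A$ into blocks using only the covariates. While the number $R$ of unassigned units is at least $m$, repeat these steps.

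1. Divide $[0,1]^d$ into $\lfloor(R/m)^{1/d}\rfloor^d$ equal cubes, and select $m$ unassigned units from one cube.
2. While some selected unit has leverage above $\lambda=2k\log(1+kmn)/m$, return that unit to the unassigned pool and recompute the leverages.
3. Declare the remaining selected units a block.

The units left at the end form one last block.

Call $S$ *balanced* if all its leverages are at most $1/4$.

**Lemma 1.** Every block except the last has between $m/2$ and $m$ units. For every balanced $S$, there is a unique diagonal matrix $\Omega_S$ with entries in $[0,2]$ such that $C_S=(I-P_S)\Omega_S(I-P_S)$ has unit diagonal.

The trimming step follows Dunagan and Vempala (2004). The construction of $C_S$ follows Hartley et al. (1969) and Saunderson et al. (2012).

For unbalanced $S$, put $C_S=I$. In both cases $W_S=I-C_S$ has zero diagonal and eigenvalues in $[-1,1]$. For a block $B$ define
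$$
Q_B(a,\ell)=\varepsilon\sum_{S\subseteq B}\ \sum_{\substack{i,j\in S\\ i\ne j}}(W_S)_{ij}\,a_ia_j
\prod_{l\in S\setminus\{i,j\}}(\varepsilon\ell_l)\prod_{l\in B\setminus S}(1-\varepsilon\ell_l). \tag{4}
$$
This is a multilinear extension in the sense of Owen (1972). It averages over an imaginary subsample that contains unit $i$ with probability $\varepsilon\ell_i$. The unknown weights $\ell_i$ become inclusion probabilities, so no matrix involving them is ever inverted.

**Theorem 1.** Let $a_i=\ell_it_i$ and $\Delta_B=\sum_{i\in B}\ell_it_i^2-Q_B(a,\ell)$. The following hold for every configuration of covariates in $[0,1]^d$.

(i) For all real $t_i$ and all $\ell_i\in[0,1/\varepsilon]$, we have $\Delta_B\ge0$.

(ii) Suppose that (3) holds, $\ell_i\in[c,1]$, and $t_i=t(x_i)\in[0,1]$ with $\|t\|_{C^s}\le1/c$, for constants $c,s>0$. Put $s'=\min(s,\lfloor d/4\rfloor+1)$. Then
$$
\sum_B\Delta_B\le n^{o(1)}\big(1+n^{1-2s'/d}\big),
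$$
where the $o(1)$ term depends only on $c$, $s$, $d$ and the sequence $m$.

Theorem 1 shows that the error always has the same sign. Under the conditions of part (ii), it is $o(n^{1/2})$ as soon as $s>d/4$.

### 4.2 Finite-sample validity

Motivated by (1), we define
$$
T(\psi)=\sum_{i\in\mathcal A}(\hat a_i+\hat\tau_{H,i})+\delta\sum_BQ_B(\hat a,\hat\ell),
\qquad
\hat\psi=\inf\{\psi\ge1:T(\psi)\le0\}.
$$
Let $T^{(i)}(\psi)$ be the same statistic with the three residuals $r_{R,i}$ of unit $i$ set to zero. A conservative variance estimator is
$$
V(\psi)=\sum_{i\in\mathcal A}\{T(\psi)-T^{(i)}(\psi)\}^2 .
$$

We enlarge the normal critical value by a lower-order term, in the spirit of Romano and Wolf (2000). Put
$$
\gamma=\frac{\alpha}{4m},\quad \eta=8\kappa\varepsilon,\quad
K_0=\frac m\varepsilon(1+6\eta^2+4\eta^3+\eta^4)^{m/4},\quad K=8\kappa\psi mK_0,
$$
and
$$
\zeta(\psi)=q_{\alpha-3\gamma}V(\psi)^{1/2}+2Kn^{1/3}/\gamma .
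$$
Under (3), the second term is $n^{1/3+o(1)}$ when $\kappa$ and $\psi$ are bounded. The lower confidence limit is $L=0$ if $T(1)\le\zeta(1)$, and otherwise
$$
L=\inf\{\psi\ge1:T(\psi)\le\zeta(\psi)\}.
$$

**Theorem 2.** Under Condition 1, the following hold for every $n$, $m$, population and choice of working models.

(i) Under Bernoulli assignment, given the split and the pilot data, $E\{T(\psi)\}\le\sum_{i\in\mathcal A}\theta_i(\psi)$ for all $\psi\ge1$.

(ii) Under either design, $\mathrm{pr}(L\le\bar\psi)\ge1-\alpha$.

The probability in (ii) includes the random split. Theorem 2 needs no smoothness, no homogeneity of odds ratios and no lower bound on compliance.

### 4.3 Asymptotic properties

To study precision, we consider sequences of populations satisfying the following condition.

**Condition 2.** There are constants $c\in(0,1/4]$ and $s>0$, independent of $n$, such that: (i) $p\in[c,1-c]$, $\pi_i\ge c$ and $\mu_i(z)\in[c,1-c]$ for all $i$ and $z$; (ii) $\bar\psi\ge1+c$; (iii) $\mu_i(1)=\mu(x_i)$ for a function $\mu$, which may depend on $n$, with $\|\mu\|_{C^s}\le1/c$.

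**Remark 3.** Condition 2 places no restriction on the covariate configuration. The complier probabilities, the complier risks under control and the outcome distributions of non-compliers need not be smooth.

From now on, let $A_i(z)$ be (2) with $\psi=\bar\psi$ and $\tilde t_i=t_i(\bar\psi)$. Let $r_{A,i}$ be the same linear combination of $r_{G,i}$, $r_{H,i}$ and $r_{D,i}$. The slope of the estimating function is
$$
\Gamma=-\Theta'(\bar\psi)=\bar\psi^{-1}\sum_{i=1}^n\pi_it_i(1-t_i).
$$
Define
$$
\sigma^2=\frac1{\Gamma^2}\sum_{i\in\mathcal A}\mathrm{var}(r_{A,i}),\qquad
\tilde\sigma^2=\frac1{\Gamma^2}\sum_{i\in\mathcal A}E(r_{A,i}^2),
$$
$$
\sigma_*^2=\frac1{\Gamma^2}\sum_{i=1}^n\left[\frac{\mathrm{var}\{A_i(1)\}}p+\frac{\mathrm{var}\{A_i(0)\}}{1-p}\right].
$$
The moments of $r_{A,i}$ are computed with the predictions held fixed and $Z_i\sim\mathrm{Bernoulli}(p)$. Under Condition 2, all three quantities are of order $1/n$, and $\tilde\sigma\ge\sigma$.

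**Theorem 3.** Assume Conditions 1 and 2 and (3), under either design.

(i) For any working models,
$$
|\hat\psi-\bar\psi|+|L-\bar\psi|=O_p\big(n^{-1/2}+n^{-2s/d+o(1)}\big).
$$

(ii) If $s>d/4$, then for any working models $(\hat\psi-\bar\psi)/\sigma$ converges in distribution to $N(0,1)$, and $L=\hat\psi-q_\alpha\tilde\sigma+o_p(n^{-1/2})$.

(iii) Suppose that $s>d/4$ and that the working models are consistent, meaning that $n^{-1}\sum_{i\in\mathcal A}[f_{R,i}(z)-E\{R_i(z)\}]^2\to0$ in probability for $R=D,G,H$ and $z=0,1$. Then $\sigma/\sigma_*$ and $\tilde\sigma/\sigma_*$ converge in probability to one, and for every $u>0$,
$$
\mathrm{pr}(L>\bar\psi-u\sigma_*)\to\Phi(u-q_\alpha).
$$

When $s>d/4$, misspecified working models affect only the variance, just as they do for the CATE. Part (iii) asks for consistency without a rate. Under random sampling from a fixed distribution, nearest-neighbour regression on the pilot sample provides it without smoothness assumptions (Stone, 1977).

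### 4.4 Optimality

Call a possibly randomized confidence limit *valid* if it covers $\bar\psi$ with probability at least $1-\alpha$ in every population satisfying Condition 1.

**Theorem 4.** Let $L'$ be any valid lower limit and $U'$ any valid upper limit, under either design with $p\in[c,1-c]$.

(i) Along every sequence satisfying Conditions 1 and 2, and for every $u>0$,
$$
\limsup_{n\to\infty}\mathrm{pr}(L'>\bar\psi-u\sigma_*)\le\Phi(u-q_\alpha).
$$

(ii) There is a constant $c_1>0$, depending only on $s$ and $d$, such that for every $n$ some population satisfying Conditions 1 and 2 has
$$
\mathrm{pr}(L'\le\bar\psi-c_1n^{-2s/d})\ge1-\alpha .
$$
Along these populations, fixed constant predictions are consistent.

(iii) Along every sequence satisfying Conditions 1 and 2, $\liminf_{n\to\infty}\mathrm{pr}(U'=\infty)\ge1-\alpha$.

Part (i) shows that $L$ is asymptotically optimal under the conditions of Theorem 3(iii). If $s\le d/4$, part (ii) gives a sequence along which $\mathrm{pr}(L'>\bar\psi-u\sigma_*)\le\alpha<\Phi(u-q_\alpha)$ for small $u>0$. Thus, given consistent working models, a valid limit can attain the envelope throughout the class in Condition 2 if and only if $s>d/4$.

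For every $s>0$, the best worst-case rate exponent is $\min(1/2,2s/d)$, and $L$ attains it without knowledge of $s$. Part (iii) shows that the guarantee of Theorem 2 cannot be made two-sided in any informative way.

## 5 Extension to protective effects and effect heterogeneity

If the treatment lowers the risk, replace $Y$ by $1-Y$. This changes $\Theta(\psi)$ to $-\Theta(1/\psi)$. When $\Theta$ has a unique root, the new estimand is $1/\bar\psi$, and the reciprocal of its lower limit is an upper limit for $\bar\psi$. In both directions, the informative limit is the one nearer to the null value.

Theorem 1 also applies to the size of the conditional complier effects $\tau_i=\mu_i(1)-\mu_i(0)$. Take $\ell_i=\pi_i$ and $a_i=(\tau_{D,i}+\tau_{G,i}+\tau_{H,i})/2$, so that $t_i=(1+\tau_i)/2$. Under Condition 1 and Bernoulli assignment,
$$
4\sum_BQ_B(\hat a,\hat\ell)+\sum_{i\in\mathcal A}(\hat\ell_i-4\hat a_i)
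$$
has conditional expectation at most $\sum_{i\in\mathcal A}\pi_i\tau_i^2$. The shortfall is $o(n^{1/2})$ if (3) holds, $\pi_i\ge c$, and $\tau_i$ is a function of $x_i$ with bounded $C^s$ norm for some $s>d/4$.

## 6 Discussion

For independent units, randomization, exclusion and monotonicity justify a confidence limit for the average conditional complier odds ratio on the side nearer to one. Under Condition 2 and with consistent working models, this guarantee has no first-order cost exactly when $s>d/4$.

The construction shows what is attainable and is not tuned for practice. The finite-sample constants are large, direct evaluation of (4) takes time exponential in the block size, and we report no numerical study. Sharper constants and a faster form of (4) would be useful.

The argument uses the quadratic-over-linear form of (1), so it does not directly cover probit or complementary log-log effects. Cluster randomized experiments are also outside the present framework.

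# Supplementary Material

## A Proof of main results

We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable. The constant $C$ may change from line to line and depends only on $c$, $s$ and $d$. We use four standard inequalities.

- **Efron–Stein.** If $\xi$ is a function of independent variables and $\xi^{(i)}$ does not depend on the $i$th, then $\mathrm{var}(\xi)\le\sum_iE(\xi-\xi^{(i)})^2$.
- **Berry–Esseen.** For independent centred $\xi_j$ with total variance $\nu^2$, the distribution function of $\sum_j\xi_j/\nu$ is uniformly within $\sum_jE|\xi_j|^3/\nu^3$ of $\Phi$.
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\lambda$. If its mean is at least $vI$, then the sum is at least $(v/2)I$ with probability at least $1-k\exp\{-v/(8\lambda)\}$.
- **Markov's polynomial inequality.** A polynomial $f$ of degree at most $m$ satisfies $\max_{[0,1]}|f'|\le2m^2\max_{[0,1]}|f|$.

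### A.1 Proof of Lemma 1

Removing a unit with leverage $h>\lambda$ multiplies $\det M_S$ by $1-h\le e^{-\lambda}$. The determinant starts at no more than $(km+1/n)^k$ and never falls below $n^{-k}$. Hence at most $k\log(1+kmn)/\lambda=m/2$ units are removed.

Now let $S$ be balanced and write $P=P_S$. The diagonal entries $\omega_i$ of $\Omega_S$ must solve
$$
\omega_i=\frac{1-\sum_{j\ne i}P_{ij}^2\omega_j}{(1-P_{ii})^2},\qquad i\in S .
$$
Since $0\preceq P\preceq I$, we have $\sum_{j\ne i}P_{ij}^2\le P_{ii}(1-P_{ii})\le3/16$. The right side therefore maps $[0,2]^S$ into $[0,16/9]^S$. It is a contraction in the maximum norm, with constant at most $\max_iP_{ii}/(1-P_{ii})\le1/3$. It thus has a unique fixed point. ∎

### A.2 Proof of Theorem 1

Let $S$ contain each $i\in B$ independently with probability $\varepsilon\ell_i$. Because $W_S$ has zero diagonal, (4) gives $Q_B=\varepsilon^{-1}E(t_S^{\mathrm T}W_St_S)$. Also, $\sum_{i\in B}\ell_it_i^2=\varepsilon^{-1}E(t_S^{\mathrm T}t_S)$. Thus
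$$
\Delta_B=\varepsilon^{-1}E(t_S^{\mathrm T}C_St_S)\ge0, \tag{S.1}
$$
which proves (i). Since $C_S\preceq2I$, this also gives $\Delta_B\le2m$ whenever all $\ell_i,t_i\in[0,1]$. That bound handles the last block.

Consider any other block $B$, formed when $R_B$ units were unassigned. It lies in a cube of side $h_B\le2(m/R_B)^{1/d}$. Taylor's theorem gives a vector $\beta$ with $|\beta|\le C$ and $|t_i-b_i^{\mathrm T}\beta|\le Ch_B^{s'}$ for all $i\in B$. For balanced $S$, the ridge regression identity gives
$$
t_S^{\mathrm T}C_St_S\le2\,t_S^{\mathrm T}(I-P_S)t_S
=2\min_{\beta'}\Big\{\sum_{i\in S}(t_i-b_i^{\mathrm T}\beta')^2+\frac{|\beta'|^2}n\Big\}
\le C\Big(|S|h_B^{2s'}+\frac1n\Big).
$$

Next we bound the probability that $S$ is unbalanced. The matrix $M_B^{-1/2}M_SM_B^{-1/2}$ has mean at least $c\varepsilon I$. Its random summands have norm at most $\lambda$, by the trimming step. Its deterministic summand $M_B^{-1}/n$ can be split into equal pieces with the same bound. By the matrix Chernoff inequality, $M_S\succeq(c\varepsilon/2)M_B$ except with probability $k\exp\{-c\varepsilon/(8\lambda)\}$. When this holds, every leverage in $S$ is at most $2\lambda/(c\varepsilon)$.

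By (3), $\varepsilon/(\lambda\log n)\to\infty$. For large $n$, therefore, $S$ is unbalanced with probability at most $n^{-3}$. In that case $t_S^{\mathrm T}C_St_S\le m$. From (S.1),
$$
\Delta_B\le C|B|h_B^{2s'}+\frac{C}{\varepsilon n}+\frac m{\varepsilon n^3}.
$$
There are at most $2n/m$ such blocks, so the last two terms sum to $O(1)$. Since $R_B$ decreases by $|B|$ at each step,
$$
\sum_B|B|h_B^{2s'}\le C\sum_{j=1}^n(m/j)^{2s'/d}\le Cm^{2s'/d}(1+\log n)\big(1+n^{1-2s'/d}\big).
$$
As $m=n^{o(1)}$, this proves (ii). ∎

### A.3 Proof of Theorem 2

We first reduce complete randomization to Bernoulli assignment.

**Lemma 2.** Consider any event determined by the retained set and its data. Under complete randomization, the probability that the procedure does not stop and the event occurs is at most the probability of the event under Bernoulli assignment. If $p\in[c,1-c]$, the total variation distance between the two laws of the output is $O(n^{-1/3})$.

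*Proof.* Given a feasible value of $N$, symmetry shows that the retained set and its assignment vector are uniform among all such pairs with $N$ treated units. The same is true under Bernoulli assignment, where the number of retained treated units has the same binomial law. The two laws thus agree except on infeasible values of $N$. These are at distance at least $n_*\min(p,1-p)$ from $E(N)$, so Chebyshev's inequality gives the bound. ∎

It remains to treat Bernoulli assignment. Unless stated otherwise, we condition on the split and the pilot data. Write $\hat Q_B=Q_B(\hat a,\hat\ell)$, and let $\hat Q_B^{(i)}$ be its value with the residuals of unit $i$ set to zero. Let $\nabla_i$ denote the gradient in $(a_i,\ell_i)$.

**Lemma 3.** Under Condition 1, for every $\psi\ge1$, block $B$ and $i\in B$,
$$
\|\hat Q_B\|_4\le K_0,\qquad \|\hat Q_B-\hat Q_B^{(i)}\|_4\le\eta K_0 .
$$
If $\kappa\le1/c$, then also $E|\nabla_iQ_B(\hat a,\hat\ell)-\nabla_iQ_B(a,\ell)|^2\le Cm^{-1/5}$.

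*Proof.* Give each unit a state $y_i\in\{*,0,1\}$, with weights
$$
w_i(*)=1-\varepsilon\ell_i,\qquad w_i(0)=\varepsilon(\ell_i-a_i),\qquad w_i(1)=\varepsilon a_i .
$$
Let $S=\{i:y_i\ne*\}$ and $F(y)=y_S^{\mathrm T}W_Sy_S$, so that $|F(y)|\le|S|$. As an identity of polynomials,
$$
Q_B(a,\ell)=\varepsilon^{-1}\sum_yF(y)\prod_{i\in B}w_i(y_i).
$$
At the true values, each $w_i$ is a probability vector. At the estimates, it becomes $w_i+e_i$. The $e_i$ are independent and centred, and $\sum_{y_i}|e_i(y_i)|\le\varepsilon(6\kappa+4)\le\eta$.

Expanding the product gives $\hat Q_B=\sum_{J\subseteq B}U_J$, where
$$
U_J=\varepsilon^{-1}\sum_yF(y)\prod_{i\in J}e_i(y_i)\prod_{i\in B\setminus J}w_i(y_i).
$$
Under the true weights, each unit outside $J$ belongs to $S$ with probability at most $\varepsilon$. Therefore
$$
|U_J|\le\varepsilon^{-1}\eta^{|J|}\min(m,\,|J|+\varepsilon m).
$$
A product $U_{J_1}U_{J_2}U_{J_3}U_{J_4}$ has mean zero if some unit belongs to exactly one of the four sets. Summing the bounds for all other products gives
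$$
E(\hat Q_B^4)\le(m/\varepsilon)^4(1+6\eta^2+4\eta^3+\eta^4)^m=K_0^4 .
$$

Setting the residuals of unit $i$ to zero changes its weight vector by at most $6\kappa\varepsilon\le\eta$ in total absolute value. Conditioning on unit $i$ and expanding over the other units in the same way proves the second bound.

Finally, each partial derivative of $w_i$ has total absolute value $2\varepsilon$. Each coordinate of $\nabla_iQ_B(\hat a,\hat\ell)$ therefore expands into orthogonal terms indexed by $J\subseteq B\setminus\{i\}$, bounded by $2\eta^{|J|}(1+|J|+\varepsilon m)$. The empty set gives the gradient at the true values. The remaining terms have total second moment at most
$$
4\sum_{j\ge1}\frac{(m\eta^2)^j}{j!}(1+j+\varepsilon m)^2\le Cm\eta^2(\varepsilon m)^2\le Cm^{-1/5}.
$$
Here we used $\varepsilon m\ge1$ and $m\eta^2\le64\kappa^2$. ∎

We now prove the theorem. The units are independent, and $Q_B$ is affine in each unit's pair, so $E(\hat Q_B)=Q_B(a,\ell)$. With $\Theta_{\mathcal A}=\sum_{i\in\mathcal A}\theta_i$, equation (1) gives
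$$
E\{T(\psi)\}=\Theta_{\mathcal A}(\psi)-\delta\sum_B\Delta_B(\psi). \tag{S.2}
$$
Theorem 1(i) then proves (i).

For (ii), we may assume $\bar\psi<\infty$. Fix $\psi=\max(1,\bar\psi)$, so that $\Theta(\psi)\le0$. The event $L>\bar\psi$ implies $T(\psi)>\zeta(\psi)$.

Write $T=\sum_BT_B$ and $V=\sum_BV_B$ as sums over at most $n$ independent blocks. Lemma 3 gives
$$
\|T_B-ET_B\|_4\le2(2\kappa m+\delta K_0)\le K,\qquad
\|V_B\|_2\le m(2\kappa+\delta\eta K_0)^2\le K^2 .
$$
Let $\nu^2=\mathrm{var}(T)$. The Efron–Stein inequality gives $E(V)\ge\nu^2$. Put $\nu_0=K(n/\gamma)^{1/3}$ and $q=q_{\alpha-3\gamma}$. Since $\gamma\le\alpha-3\gamma<1/2$, we have $0<q\le\gamma^{-1/2}$.

If $\nu\le\nu_0$, Chebyshev's inequality gives $\mathrm{pr}(T-ET>\gamma^{-1/2}\nu_0)\le\gamma$.

If $\nu>\nu_0$, the Berry–Esseen error is at most $nK^3/\nu^3\le\gamma$, so $\mathrm{pr}(T-ET>q\nu)\le\alpha-2\gamma$. Moreover, $\mathrm{var}(V)\le nK^4$. Except with probability $\gamma$, we then have $\nu^2\le V+K^2(n/\gamma)^{1/2}$, and hence $\nu\le V^{1/2}+\nu_0$.

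In both cases,
$$
\mathrm{pr}\big(T-ET>qV^{1/2}+Kn^{1/3}/\gamma\big)\le\alpha-\gamma. \tag{S.3}
$$

Now average over the split. The complement of $\mathcal A$ is a simple random sample of size $2n_*$, and $|\theta_i|\le1$. Thus $\Theta_{\mathcal A}(\psi)$ has nonpositive mean and variance at most $2n_*\le4n^{2/3}$. By Chebyshev's inequality, it exceeds $Kn^{1/3}/\gamma$ with probability at most $\gamma$. Combining this with part (i) and (S.3) gives $\mathrm{pr}(T>\zeta)\le\alpha$. Lemma 2 transfers the bound to complete randomization. ∎

### A.4 Proof of Theorem 3

By Lemma 2, it suffices to consider Bernoulli assignment. All conditional moment bounds below are uniform in the split and the predictions.

Let $\mathcal I=[1,c^{-2}]$. Condition 2 and Remark 1 give $1+c\le\bar\psi\le c^{-2}-1$. On $\mathcal I$ we have
$$
\ell_i\ge c^2,\qquad n/C\le-\Theta'\le Cn,\qquad |\Theta''|\le Cn .
$$
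The variable $A_i(1)$ takes values at least $c^2$ apart on the events $\{D_i(1),Y_i(1)\}=(1,1)$ and $(1,0)$. Each event has probability at least $c^2$. Hence $\sigma^2$, $\tilde\sigma^2$ and $\sigma_*^2$ are all of order $1/n$.

*Step 1: bias.* Extend the map $y\mapsto y/\{y+\psi(1-y)\}$ from $[0,1]$ to the real line, with derivatives bounded uniformly in $\psi\in\mathcal I$. Composing with $\mu$ shows that $t_i(\psi)$ is the value at $x_i$ of a function with $C^s$ norm at most $C$. Theorem 1(ii), applied with a smaller constant $c$, gives
$$
\sup_{\psi\in\mathcal I}\sum_B\Delta_B(\psi)\le n^{o(1)}\big(1+n^{1-2s'/d}\big). \tag{S.4}
$$

*Step 2: the gradient.* Take $\psi=\bar\psi$. For $i\in B$, regard $\Delta_B$ as a function of $(a_i,\ell_i)$, with the other pairs fixed. Its gradient at the true value is
$$
g_i=(2t_i,-t_i^2)-\nabla_iQ_B(a,\ell).
$$
For large $n$, Theorem 1(i) shows that this function is nonnegative on the disc of radius $c^2/2$ about the true value. Its Hessian is that of $a_i^2/\ell_i$, which is bounded on the disc. Moving a distance $v$ against the gradient gives
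$$
0\le\Delta_B-v|g_i|+Cv^2,\qquad 0<v\le c^2/2 .
$$
Optimizing over $v$ yields $|g_i|\le C(\Delta_B^{1/2}+\Delta_B)$. Since $\Delta_B\le2m$, (S.4) gives $\sum_i|g_i|^2\le Cm^2\sum_B\Delta_B=o(n)$. Together with Lemma 3, this shows that
$$
\sum_B\sum_{i\in B}E\big|\nabla_iQ_B(\hat a,\hat\ell)-(2t_i,-t_i^2)\big|^2=o(n). \tag{S.5}
$$

*Step 3: linearization at $\bar\psi$.* Since $T$ is affine in the residuals of unit $i$,
$$
T-T^{(i)}=\frac{r_{G,i}}\psi+r_{H,i}+\delta\,\nabla_iQ_B(\hat a,\hat\ell)\cdot\Big(\frac{r_{G,i}}\psi,\ r_{D,i}-\frac{\delta r_{G,i}}\psi\Big).
$$
Replacing the gradient by $(2t_i,-t_i^2)$ turns the right side into $r_{A,i}$. The residuals are bounded, so (S.5) gives
$$
\sum_{i\in\mathcal A}E\big(T-T^{(i)}-r_{A,i}\big)^2=o(n). \tag{S.6}
$$
By the Efron–Stein inequality, $\mathrm{var}(T-\sum_ir_{A,i})=o(n)$. Writing $\xi(\psi)=T(\psi)-ET(\psi)$, we obtain
$$
\xi(\bar\psi)=\sum_{i\in\mathcal A}(r_{A,i}-Er_{A,i})+o_p(n^{1/2}).
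$$
The summands are independent and bounded, so $\xi(\bar\psi)/(\Gamma\sigma)$ converges in distribution to $N(0,1)$. Also, $\sum_ir_{A,i}^2=\Gamma^2\tilde\sigma^2+O_p(n^{1/2})$. The triangle inequality and (S.6) give $V(\bar\psi)^{1/2}=\Gamma\tilde\sigma+o_p(n^{1/2})$.

*Step 4: uniformity in $\psi$.* Both $\hat Q_B$ and $\hat Q_B-\hat Q_B^{(i)}$ are polynomials of degree at most $m$ in $1/\psi\in[0,1]$. By Lemma 3, their $L^2$ norms are at most $n^{o(1)}$ on this whole interval. Apply Markov's polynomial inequality to their inner products with an arbitrary random variable of unit $L^2$ norm. It follows that their derivatives also have $L^2$ norms at most $n^{o(1)}$. Independence of the blocks gives
$$
E\int_{\mathcal I}\Big[\xi'(\psi)^2+\sum_{i\in\mathcal A}\{(T-T^{(i)})'(\psi)\}^2\Big]\,d\psi\le n^{1+o(1)} .
$$
By the Cauchy–Schwarz inequality, uniformly on $\mathcal I$,
$$
|\xi(\psi)-\xi(\bar\psi)|+|V(\psi)^{1/2}-V(\bar\psi)^{1/2}|
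\le|\psi-\bar\psi|^{1/2}\,O_p(n^{1/2+o(1)}).
$$
Put $\rho_n(\psi)=n^{1/2}+n|\psi-\bar\psi|$. Since $\rho_n(\psi)\ge2n^{3/4}|\psi-\bar\psi|^{1/2}$, the last bound is $o_p\{\rho_n(\psi)\}$ uniformly.

Over the random split, $\Theta_{\mathcal A}(\bar\psi)=O_p(n^{1/3})$, while $|\Theta_{\mathcal A}'-\Theta'|\le Cn_*$. Using (S.2), we conclude that uniformly on $\mathcal I$,
$$
T(\psi)=\Theta(\psi)+\xi(\bar\psi)-\delta\sum_B\Delta_B(\psi)+o_p\{\rho_n(\psi)\},
\qquad
\zeta(\psi)=q_\alpha\Gamma\tilde\sigma+o_p\{\rho_n(\psi)\}. \tag{S.7}
$$

*Step 5: inversion.* The function $\Theta(\psi)$ has the sign of $\bar\psi-\psi$ and absolute value at least $n|\psi-\bar\psi|/C$. By (S.4) and (S.7), both $T$ and $T-\zeta$ have this sign on $\mathcal I$ outside a neighbourhood of $\bar\psi$ of radius $O_p(n^{-1/2}+n^{-2s'/d+o(1)})$. This proves (i), because either $s'=s$ or $s'>d/4$.

If $s>d/4$, the bias in (S.7) is $o(n^{1/2})$. Within an $O_p(n^{-1/2})$ neighbourhood of $\bar\psi$, we have $\Theta(\psi)=-\Gamma(\psi-\bar\psi)+O_p(1)$. The first zeros of the continuous functions $T$ and $T-\zeta$ therefore satisfy
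$$
\hat\psi=\bar\psi+\xi(\bar\psi)/\Gamma+o_p(n^{-1/2}),\qquad
L=\bar\psi+\xi(\bar\psi)/\Gamma-q_\alpha\tilde\sigma+o_p(n^{-1/2}).
$$
This proves (ii).

For (iii), let $v_i=\mathrm{var}\{A_i(1)\}/p+\mathrm{var}\{A_i(0)\}/(1-p)$. Conditioning on $Z_i$ gives
$$
v_i\le\mathrm{var}(r_{A,i})\le E(r_{A,i}^2)\le v_i+C\sum_{R,z}\big[f_{R,i}(z)-E\{R_i(z)\}\big]^2 .
$$
The units outside $\mathcal A$ contribute $O(n_*)=o(n)$ to $\sum_iv_i$. Thus both variance ratios tend to one, and the last claim follows from (ii). ∎

### A.5 Proof of Theorem 4

*Part (i).* Put $\nu_*=\Gamma\sigma_*$, which is of order $n^{1/2}$, and fix $v>u$. Define the scores
$$
S_i(1)=\frac{A_i(1)-EA_i(1)}p,\qquad S_i(0)=-\frac{A_i(0)-EA_i(0)}{1-p}.
$$
Multiply the law $p_{i,z}$ of $\{D_i(z),Y_i(z)\}$ by $1-vS_i(z)/\nu_*$. For large $n$, this gives a probability law.

Two arm-specific laws arise from a distribution satisfying Condition 1 whenever
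$$
p_{i,1}(1,y)\ge p_{i,0}(1,y),\qquad p_{i,0}(0,y)\ge p_{i,1}(0,y),\qquad y=0,1 .
$$
To see this, give always-takers the masses $p_{i,0}(1,y)$ and never-takers the masses $p_{i,1}(0,y)$. The two pairs of differences have equal totals and supply the complier marginals. Under Condition 2 the differences are at least $c^2$, so the inequalities survive the perturbation.

By (1), $\theta_i(\bar\psi)$ is a smooth function of the three ITT effects. Its gradient consists of the coefficients of $A_i$. The perturbation therefore changes $\Theta(\bar\psi)$ from zero to $-v\nu_*+O(1)$, and changes its slope by $o(n)$. The perturbed estimand is $\bar\psi-\{v+o(1)\}\sigma_*$. By validity, for large $n$ the event $\{L'>\bar\psi-u\sigma_*\}$ has probability at most $\alpha$ in the perturbed population.

The log likelihood ratio of the observed data is $\sum_i\log\{1-vS_i(Z_i)/\nu_*\}$. Given the assignments, the scores are independent, centred and bounded. Under either design, their total conditional variance divided by $\nu_*^2$ tends to one in probability. The log likelihood ratio thus converges in distribution to $N(-v^2/2,v^2)$ in the original population. By the Neyman–Pearson lemma, the limiting probability of the event there is at most $\Phi(v-q_\alpha)$. Letting $v$ decrease to $u$ proves (i).

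*Part (ii).* We use a mixture argument of the kind in Wang et al. (2008). Place the covariates at distinct points of a grid with spacing $h=1/\lceil n^{1/d}\rceil$, and let every unit be a complier. Let $\varphi$ be a smooth function supported in the ball of radius $1/3$, with $\varphi(0)=1$. For $\omega\in\{-1,1\}^n$ and $b=c_2h^s$, put
$$
\mu(x)=\frac12+b\sum_i\omega_i\,\varphi\Big(\frac{x-x_i}h\Big),\qquad
\mu_i(1)=\mu(x_i),\qquad \mu_i(0)=\frac{\mu_i(1)}{2-\mu_i(1)} .
$$
Take the two potential outcomes of each unit to be independent. For a small constant $c_2$ depending only on $s$ and $d$, each of these populations satisfies Conditions 1 and 2 with $\bar\psi=2$. The risks converge uniformly to $1/2$ and $1/3$, so constant predictions are consistent.

The distribution of unit $i$ depends only on $\omega_i$. Averaging over independent uniform signs therefore gives a single population with independent units. Its treated risk is $1/2$. Because $y/(2-y)$ has second derivative at least $1/2$ on $[0,1]$, its control risk is at least $1/3+b^2/4$. Its odds ratio is thus at most $2-b^2/4$.

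Validity in this mixed population gives
$$
2^{-n}\sum_\omega\mathrm{pr}_\omega(L'\le2-b^2/4)\ge1-\alpha .
$$
At least one term is no smaller than the average. Since $b^2/4\ge c_1n^{-2s/d}$ for a suitable $c_1>0$, this proves (ii).

*Part (iii).* Condition on all potential outcomes and potential treatments received. This gives a deterministic population satisfying Condition 1. By Remark 1, its estimand is infinite whenever $\sum_i\{Y_i(1)-Y_i(0)\}>0$. Validity in these populations implies
$$
\mathrm{pr}(U'=\infty)\ge(1-\alpha)\,\mathrm{pr}\Big[\sum_i\{Y_i(1)-Y_i(0)\}>0\Big].
$$
Under Condition 2, the sum has mean $\Theta(1)\ge n/C$ and variance at most $n$. The last probability therefore tends to one. ∎
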